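# Between Recovery and Collapse: Attractors of Power-Controlled Hamiltonian Systems with a Single Constant Power Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power-controlled Hamiltonian systems with quadratic energy and one constant power load, whose operating point satisfies the strict shifted passivity condition of Monshizadeh et al. With at most two states, almost every solution either returns to the operating point or collapses in finite time. With three states, a stable periodic orbit can exist. When the number of states is unrestricted, every smooth flow on a closed manifold occurs on an attracting invariant manifold, up to a small $C^1$ error, a rescaling of time and one additional fast phase. It suffices to attach a suitable passive linear filter to any resistively fed DC bus that is loaded below its maximum power.

## 1 Introduction

Tightly regulated converters behave as constant power loads (CPLs), and their negative incremental resistance can destabilize the network that feeds them [2]. Monshizadeh, Machado, Ortega and van der Schaft [1] model such networks as *power-controlled Hamiltonian* (P$_{\rm w}$H) systems. They show that a matrix inequality, $R+Z(\bar x)>0$, makes the shifted Hamiltonian a local Lyapunov function, and they estimate the region of attraction (ROA). In both of their simulated examples, the solutions that do not return to the operating point collapse.

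This raises a question that an ROA estimate does not answer. If the network is linear and passive, there is only one load, and the inequality holds, are recovery and collapse the only typical outcomes? If not, what else can happen?

For a monotone model without inductors, it is shown in [3] that all solutions collapse when there is no equilibrium, and that otherwise, generically and with loads only, exactly one equilibrium is stable. Bifurcations of the second-order circuit are analyzed in [4]. Sustained oscillations associated with Hopf bifurcations of the operating point are computed in [5] for AC grids with controlled converters. These works do not determine which attractors can coexist with an operating point that passes the test of [1].

In this paper, we show that the alternative between recovery and collapse holds for almost every solution when there are at most two states (Theorem 2), and can fail with three (Theorem 3). Our main result (Theorem 1) is that in high dimension it fails in every possible way. Take a resistively fed DC bus with one CPL below the maximum power, and any smooth flow on a closed manifold. A passive shunt filter can be chosen so that the bus reproduces this flow on an attracting manifold, up to a small $C^1$ error, a time scale and one fast phase. The equilibrium voltages are unchanged, the operating point still passes the test, and the voltage on the attractor stays arbitrarily close to that of the *unstable* equilibrium. In particular, one CPL can sustain chaos, or any finite number of stable oscillations. These are existence results, and we do not bound the order of the filter or the size of the basins.

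Realizing prescribed vector fields on invariant manifolds is a method developed for parabolic equations and neural networks [6,7]; see [8] for Hamiltonian systems. Systems with one scalar nonlinearity and many oscillatory modes are designed and simulated in [9]. Arbitrary couplings have been obtained from one nonlinear node with a time-varying filter [10], and from an external multi-tone input [11,12]. We borrow this last idea. Here, however, the only source is constant and the filter is time-invariant and passive. The tones must therefore be generated and phase-locked by the load itself, and they must also hold the voltage near an equilibrium that no such filter can stabilize. The proof for two states adapts a comparison argument of Coppel [13].

Section 2 presents the model. Section 3 studies the amplitude equations used in Section 4 to prove the main result. Section 5 determines the smallest number of states, Section 6 returns to the examples of [1], and Section 7 concludes.

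**Notation.** We write $j=\sqrt{-1}$, $z^*$ for the complex conjugate, $e_1$ for the first unit vector, and $S^1=\mathbb R/2\pi\mathbb Z$. A closed manifold is smooth, compact and without boundary. Transfer functions are real and rational, and are *stable* if their poles have negative real parts. The signal $K(s)\xi$ is the output of a minimal realization of $K$. Error terms in differential equations are measured in $C^1$ on compact sets, with all previously chosen parameters held fixed.

## 2 Model

A P$_{\rm w}$H system with quadratic Hamiltonian, constant sources and one CPL reads
$$
\dot x=(J-R)\nabla\mathcal H(x)-\frac Pv\,e_1+u_c,\qquad \mathcal H(x)=\tfrac12x^\top Mx,\qquad v:=(Mx)_1>0, \tag{1}
$$
where $x\in\mathbb R^n$, $J=-J^\top$, $R\ge0$, $M>0$ and $P>0$. Let $\bar x$ be an equilibrium with voltage $\bar v$. By [1], the shifted Hamiltonian $\mathcal S=\frac12(x-\bar x)^\top M(x-\bar x)$ satisfies
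$$
\dot{\mathcal S}=-\nabla\mathcal S^\top\big(R+Z(x)\big)\nabla\mathcal S,\qquad Z(x)=-\frac{P}{\bar vv}\,e_1e_1^\top .
$$
We call $\bar x$ *certified* if $R+Z(\bar x)>0$. A solution *collapses* if $v\to0$ in finite time.

Our basic example is a DC bus with a shunt filter,
$$
C\dot v=\frac{v_g-v}{r}-\frac Pv-Y_f(s)v,\qquad 0<P<\frac{v_g^2}{4r}, \tag{2}
$$
where $C,r,v_g>0$. We call $Y_f$ a *passive filter* if it is proper and stable, $\operatorname{Re}Y_f(j\omega)\ge0$ for all real $\omega$, and $Y_f(0)=0$. Let $v_{\rm u}<v_{\rm s}$ be the roots of $v(v_g-v)=rP$.

**Lemma 1** [Equilibria]. For every passive filter, (2) has exactly two equilibria, with voltages $v_{\rm u}$ and $v_{\rm s}$. The first is unstable. The system can be written in the form (1) so that the second is certified.

*Proof.* The first claim follows from $Y_f(0)=0$. Since $v_{\rm u}v_{\rm s}=rP$, we have
$$P/v_{\rm s}^2<1/r<P/v_{\rm u}^2 .$$
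Hence the characteristic equation $Cs+1/r+Y_f(s)=P/v_{\rm u}^2$ has a positive root.

Let $(A,b,c^\top,d)$ be the realization of $Y_f$, with state $\chi$, and put $\gamma=1/r-P/v_{\rm s}^2$. The matrix $A$ is Hurwitz and $\operatorname{Re}Y_f(j\omega)+\gamma\ge\gamma>0$. The strict Kalman–Yakubovich–Popov lemma [14] then gives $\Pi>0$ such that
$$
\chi^\top\Pi(A\chi+bv)-v(c^\top\chi+dv)-\gamma v^2<0\qquad\text{for }(v,\chi)\ne0 .
$$
Take $x=(Cv,\Pi\chi)$ and $M=\operatorname{diag}(1/C,\Pi^{-1})$, so that $\nabla\mathcal H=(v,\chi)$. Then (2) has the form (1), and the left side above is the quadratic form of $-(R+Z(\bar x))$. ∎

Passivity restricts the linear part of (2). The next lemma shows that most of this restriction disappears near $v_{\rm u}$.

**Lemma 2** [Quadratic limit]. Let $c,\kappa>0$, and let $K$ be any proper stable transfer function. For every small $\delta>0$ there is a passive filter for which (2) becomes
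$$
c\dot\xi=-K(s)\xi+w+\xi^2,\qquad \dot w=\kappa\xi, \tag{3}
$$
up to $O(\delta)$, after a constant rescaling of time and an affine change of state with $v=v_{\rm u}(1-\delta\xi)$.

*Proof.* Put $D=P/v_{\rm u}^2$, $b=1-1/(rD)+\delta K(0)$ and $a=\kappa/b$. Both $a$ and $b$ have positive limits as $\delta\to0$. Define
$$
Y_f(s)=D\Big(\frac{bs}{s+a\delta}+\delta\big(K(s)-K(0)\big)\Big).
$$
The function $\operatorname{Re}K(j\omega)-K(0)$ is rational, even, bounded and zero at $\omega=0$. Its modulus is thus at most a constant times $\omega^2/(1+\omega^2)$. The first term in the bracket has real part $b\omega^2/(\omega^2+a^2\delta^2)$. Hence $Y_f$ is a passive filter for small $\delta$. Moreover,
$$
\frac1r+Y_f(s)-D=D\delta\Big(K(s)-\frac{\kappa}{s+a\delta}\Big),\qquad
\frac Pv-\frac P{v_{\rm u}}=Dv_{\rm u}\Big(\delta\xi+\frac{\delta^2\xi^2}{1-\delta\xi}\Big).
$$
If $C=D\delta c$, then (2) reads
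$$
c\dot\xi=-K(s)\xi+w+\frac{\xi^2}{1-\delta\xi},\qquad \dot w=\kappa\xi-a\delta w .
$$
For any other $C$, use the filter $Y_f\big(Cs/(D\delta c)\big)$ and rescale time. ∎

## 3 Resonant Systems

We will choose $K$ so that (3) has many weakly damped modes at integer frequencies. In this section we show that their amplitudes can follow any dynamics.

### 3.1 Attracting manifolds

Let $\mathcal A$ be a compact invariant $C^1$ manifold, without boundary, of a vector field $X$. Let $T_t$ and $N_t$ be the maps induced by the linearized flow on its tangent and normal bundles. We call $\mathcal A$ *normally attracting* if
$$
\|N_t\|\max\{1,\|T_t^{-1}\|\}
$$
decays exponentially as $t\to\infty$, uniformly on $\mathcal A$.

We say that $X$ *carries* a vector field $f$ on a closed manifold $\mathcal N$ if there are such an $\mathcal A$ and a smooth map $\pi$, defined near $\mathcal A$, that restricts to a diffeomorphism $\mathcal A\to\mathcal N$ sending $X$ to $f$. A family of systems is *universal* if, for every smooth $f$ on every closed manifold, its members carry fields arbitrarily $C^1$-close to $f$.

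We use three standard facts [15–17].

* **(F1)** If $X_n\to X$ in $C^1$ near a normally attracting manifold $\mathcal A$, then for large $n$ the field $X_n$ has a normally attracting manifold. These manifolds converge to $\mathcal A$ in $C^1$ and attract a fixed neighborhood. The same holds for diffeomorphisms. In particular, if $X$ carries $f$, then $X_n$ carries fields converging to $f$ in $C^1$.
* **(F2)** Consider a smooth system $\dot a=F(a,b)$, $\epsilon\dot b=G(a,b)$, with $G=0$ and $\partial_bG$ Hurwitz along a smooth graph $b=b(a)$. If $\dot a=F(a,b(a))$ carries $f$, then the full system carries fields converging to $f$ in $C^1$ as $\epsilon\downarrow0$.
* **(F3)** If the restriction of $X$ to an invariant submanifold carries $f$, then so does $X$, provided the transverse contraction rate exceeds a constant that depends only on the restriction.

### 3.2 Forced systems

The first lemma is a known type of result for neural networks; see [7,18].

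**Lemma 3** [Cubic networks]. The real systems
$$
\dot x_i=g_i+(Ax)_i-\rho_ix_i^3,\qquad i=1,\dots,n, \tag{4}
$$
with arbitrary $n,g,A,\rho$, form a universal family.

*Proof.* Embed $\mathcal N$ in some $\mathbb R^d$, and let $\pi$ be the nearest-point projection. By (F3), the field $X(p)=f(\pi(p))-\lambda(p-\pi(p))$ carries $f$ for large $\lambda$.

Let $\phi$ be the inverse of $x\mapsto x+x^3$. It is smooth and is not a polynomial. On a ball, the $C^1$-closed span of the functions $\phi(a^\top p+b)$ contains their derivatives with respect to $a$ at $a=0$, and hence all monomials. So $X$ is approximated near $\mathcal N$ by sums $\sum_ic_i\phi(a_i^\top p+b_i)$ with $c_i\in\mathbb R^d$. Such a sum is the reduced field of
$$
\dot p=\sum_ic_ix_i,\qquad \epsilon\dot x_i=a_i^\top p+b_i-x_i-x_i^3,
$$
which has the form (4). Apply (F1) and (F2). ∎

Let $\Lambda$ be a finite set of positive integers. Given complex numbers $z_k$, $k\in\Lambda$, and a real $z_0$, put $z_{-k}=z_k^*$, set all other $z_k$ to zero, and define
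$$
[z^2]_k=\sum_{a+b=k}z_az_b .
$$
A *forced resonant system* has the form
$$
\dot\zeta_k=\mu_k\zeta_k+r_k[\zeta^2]_k+g_k,\qquad k\in\Lambda, \tag{5}
$$
with $\zeta_0=0$ and complex coefficients.

**Lemma 4** [Forced systems]. The systems (5) with all $r_k$ and $g_k$ nonzero form a universal family.

*Proof.* By (F1) we may allow zero coefficients and perturb them at the end. Fix a system (4) that carries a field close to the desired one. Write $A=S+T$ with $S$ symmetric and $T$ skew-symmetric.

Put $\omega_i=5^i$. The numbers $\omega_i+\omega_l$ $(i\ge l)$ and $\omega_i-\omega_l$ $(i>l)$ are even. They are distinct, because base-5 expansions with digits in $\{-2,\dots,2\}$ are unique. Let $\Lambda$ consist of these numbers and the $\omega_i$. Write $\zeta_{\omega_i}=x_i\in\mathbb C$, and $\zeta_\nu=\delta p_\nu$ for even $\nu$. By parity,
$$
[\zeta^2]_{\omega_i}=2\delta\sum_l\big(p_{\omega_i-\omega_l}x_l+p_{\omega_i+\omega_l}x_l^*\big),\qquad [\zeta^2]_{2\omega_i}=x_i^2+O(\delta^2).
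$$
The coefficients of each equation in (5) are free, so we can obtain
$$
\begin{aligned}
\dot x_i&=g_i-\gamma x_i+j\sum_l\big(p_{\omega_i-\omega_l}x_l+p_{\omega_i+\omega_l}x_l^*\big),\\
\epsilon\dot p_{2\omega_i}&=-p_{2\omega_i}-j(S_{ii}+\gamma)+j\rho_ix_i^2+O(\delta^2),\\
\epsilon\dot p_{\omega_i+\omega_l}&=-p_{\omega_i+\omega_l}-jS_{il},\qquad
\epsilon\dot p_{\omega_i-\omega_l}=-p_{\omega_i-\omega_l}-jT_{il}\qquad(i>l).
\end{aligned}
$$
For $\delta=\epsilon=0$, the reduced system is
$$
\dot x_i=g_i+(Tx+Sx^*)_i+\gamma(x_i^*-x_i)-\rho_i|x_i|^2x_i .
$$
The real subspace is invariant, and the dynamics on it is (4). The constant $\gamma$ only adds the term $-2\gamma\operatorname{Im}x$ to the equation for $\operatorname{Im}x$. Choose $\gamma$ large by (F3), then $\epsilon$ small by (F2), and then $\delta$ small by (F1). ∎

### 3.3 Removing the forcing

A *resonant system* has the form
$$
\begin{aligned}
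\dot z_k&=\mu_kz_k+r_k[z^2]_k,\qquad k\in\Lambda,\\
\dot z_0&=\mu_0z_0+r_0\big([z^2]_0+w\big),\qquad \dot w=\kappa z_0,
\end{aligned}\tag{6}
$$
where $1\in\Lambda$, $\mu_k\in\mathbb C$, $r_k\in\mathbb C\setminus\{0\}$, $\mu_0\in\mathbb R$ and $r_0,\kappa>0$.

The system commutes with the rotations $z_k\mapsto e^{jk\theta}z_k$. Where $z_1\ne0$, put $\theta=\arg z_1$. The variables $z_ke^{-jk\theta}$ and $w$ then obey an autonomous *quotient system*. It is obtained by adding $-jk\dot\theta z_k$ to the $k$th equation, and $\dot\theta$ is a smooth function of the quotient variables.

We first build a stable set of phase-locked tones. We write $\mathcal M+\mathcal M$ for the set of sums of two, possibly equal, elements of $\mathcal M$.

**Lemma 5** [Clock]. Let $\mathcal M$ be a finite set of positive integers that contains $1$ and $2$, and in which every other element is a sum of two smaller ones. Then some resonant system with $\Lambda=\mathcal M$ has a real equilibrium $(z,w)=(m,\bar w)$ that is exponentially stable in the quotient and satisfies
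$$
m_0=0,\qquad m_1>0,\qquad m_k\ne0\ \ (k\in\mathcal M),\qquad [m^2]_k\ne0\ \ (k\in\mathcal M+\mathcal M).
$$

*Proof.* All coefficients will be real. Under a small real perturbation, an exponentially stable real equilibrium of the quotient has a unique stable continuation. By conjugation symmetry this continuation is real. It therefore has $\dot\theta=0$ and is an equilibrium of (6). The last equation of (6) gives $m_0=0$.

For $\mathcal M=\{1,2\}$, take
$$\mu_1=-1,\qquad r_1=-\frac1{2\sigma^2},\qquad \mu_2=r_2=\mu_0=-r_0=-\frac1\epsilon,\qquad \kappa=1 .$$
Scale $z_1$ by $\sigma$, and $z_0,z_2,w$ by $\sigma^2$. Up to $O(\sigma^2)$ we obtain
$$
\dot z_1=-z_1-z_0z_1-z_2z_1^*,\quad \epsilon\dot z_2=-z_2-z_1^2,\quad \epsilon\dot z_0=-z_0+w+2|z_1|^2,\quad \dot w=z_0 .
$$
This system has the equilibrium $(z_1,z_2,z_0,w)=(1,-1,0,-2)$. For $\epsilon=0$, the reduced quotient system in $a=|z_1|$ and $w$ is
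$$
\dot a=-a(1+w+a^2),\qquad \dot w=w+2a^2 .
$$
Its Jacobian at $(1,-2)$ has trace $-1$ and determinant $2$. Taking $\epsilon$ small, and then $\sigma$ small, proves this case.

Now add the remaining elements in increasing order. For a new element $k$, take $\mu_k=-1$ and $r_k=\rho$. At $\rho=0$, the old equilibrium with $m_k=0$ is exponentially stable in the quotient, because the Jacobian is block triangular. For small $\rho\ne0$ it persists, and all quantities that were nonzero remain so. Since $k$ is a sum of two old elements, $m_k=\rho[m^2]_k\ne0$.

Finally, consider a sum $k+a$ that is not a sum of two old elements. It is too large to be a difference of two elements. Hence $[m^2]_{k+a}$ equals $2m_km_a$, or $m_k^2$ if $a=k$, and is nonzero. ∎

**Lemma 6** [Autonomous systems]. The quotients of the resonant systems (6) form a universal family.

*Proof.* Fix a system (5) given by Lemma 4, with frequency set $\Lambda$ and coefficients $\mu_i,r_i,g_i$. Put $B=\max\Lambda+2$ and define
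$$
\mathcal M=\{dB^e:1\le d<B,\ e=0,1,2\},\qquad s_i=i(B+B^2),\qquad n_i=i(1+B+B^2)\quad(i\in\Lambda).
$$
In base $B$ these numbers have one, two and three nonzero digits, respectively. They have the following properties.

(a) *No $n_i$ is a sum of two elements of $\pm\mathcal M\cup\{0\}$.* The only positive sums of this kind that can have three nonzero digits are the numbers $dB^2-d'$. Their middle digit is $B-1\ne i$.

(b) *No element of $\mathcal M$ equals $\pm n_i\pm n_l$.* Indeed, $1+B+B^2$ is coprime to $B$ and exceeds every digit.

(c) *If $n_i=a\pm s_l$ with $a\in\pm\mathcal M$, then the sign is $+$ and $a=l=i$.* Indeed, $a=i+(i\mp l)(B+B^2)$ is not divisible by $B$. So $|a|<B$, which forces $i\mp l=0$.

We build a resonant system on the union of the three sets. On $\mathcal M\cup\{0\}$, use the clock of Lemma 5, with all its coefficients divided by $\epsilon$. In the quotient, write the clock variables as $(m,\bar w)+\sigma^{3/2}u$, and put
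$$
z_{s_i}=\sigma^2p_i,\qquad z_{n_i}=\sigma\zeta_i .
$$
By (a), the new modes change the clock equations only by $O(\sigma^2)$. In particular, $\dot\theta=O(\sigma^{3/2})$. Using (a)–(c) and $m_0=0$, we find
$$
[z^2]_{n_i}=\sigma^2\big([\zeta^2]_i+2m_ip_i\big)+O(\sigma^{5/2}),\qquad [z^2]_{s_i}=[m^2]_{s_i}+O(\sigma).
$$
Here $m_i\ne0$ because $i\in\mathcal M$, and $[m^2]_{s_i}\ne0$ because $s_i=iB+iB^2$.

Put $\bar p_i=g_i/(2r_im_i)$. Give the mode $n_i$ the linear coefficient $\mu_i$ and the quadratic coefficient $r_i/\sigma$. Give the mode $s_i$ the linear coefficient $-1/\epsilon$ and the quadratic coefficient $\sigma^2\bar p_i/(\epsilon[m^2]_{s_i})$. Up to $O(\sigma^{1/2})$, the quotient system is
$$
\epsilon\dot u=Lu,\qquad \epsilon\dot p_i=\bar p_i-p_i,\qquad \dot\zeta_i=\mu_i\zeta_i+r_i[\zeta^2]_i+2r_im_ip_i,
$$
where $L$ is Hurwitz. For $\epsilon=0$ it reduces to (5). Choose $\epsilon$ by (F2), and then $\sigma$ by (F1). ∎

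## 4 Main Result: Universality of a Single Load

To obtain (6) from (3), we must assign the coefficients $r_k$ freely while keeping $K$ stable. This is an interpolation problem of the kind met in strong stabilization [19]. Sums over $k$ in this section run over $\pm\Lambda\cup\{0\}$, with $r_{-k}=r_k^*$ and $\mu_{-k}=\mu_k^*$.

**Lemma 7** [Assignment of residues]. Given the coefficients of (6), there is a strictly proper stable $W_{\rm s}$ such that, for all small $\epsilon\ge0$, the function
$$
W_\epsilon(s)=\sum_k\frac{r_k}{s-jk-\epsilon\mu_k}+W_{\rm s}(s)
$$
satisfies $1/W_\epsilon=cs+K_\epsilon$, with $c>0$ and $K_\epsilon$ proper and stable.

*Proof.* The function $V(s)=1/(s+1)+\sum_k1/(s-jk)$ has positive real part in the closed right half-plane, away from its poles. So it has no zeros there.

Choose roots $r_k^{1/n}$ that tend to $1$ as $n\to\infty$, are conjugate for $\pm k$, and are positive for $k=0$. Let $U_n$ be the Lagrange polynomial in $1/(s+1)$ with $U_n(jk)=r_k^{1/n}$. It has real coefficients and tends to $1$ uniformly on the closed right half-plane, including infinity.

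Fix a large $n$ and put $W_0=U_n^nV$. This function has residue $r_k$ at $jk$, and its only other pole is $-1$. This defines $W_{\rm s}$. Moreover, $W_0$ has relative degree one, a positive leading coefficient and a Hurwitz numerator. These three properties persist for small $\epsilon$ and give the claim. ∎

**Theorem 1** [Universality]. Fix $C,r,v_g>0$ and $0<P<v_g^2/(4r)$. Let $f$ be a smooth vector field on a closed manifold $\mathcal N$, and let $\eta>0$. Then there is a passive filter for which (2) has the following properties.

1. It is a P$_{\rm w}$H system (1) with a certified equilibrium at the voltage $v_{\rm s}$.
2. It has a normally attracting manifold $\mathcal A$, $C^1$-diffeomorphic to $\mathcal N\times S^1$, on which $|v-v_{\rm u}|<\eta$.
3. For some constants $\omega>0$ and $0<\epsilon<\eta$, the dynamics on $\mathcal A$ is
$$
\dot y=\epsilon\omega\,\tilde f(y,\theta),\qquad \dot\theta=\omega\,\tilde h(y,\theta),\qquad \|\tilde f-f\|_{C^1}+\|\tilde h-1\|_{C^1}<\eta .
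$$

*Proof.* Property 1 holds for every passive filter by Lemma 1.

By Lemma 6, there is a resonant system whose quotient $\dot q=Q(q)$ carries a field $f_1$ with $\|f_1-f\|_{C^1}<\eta/2$. Let $\mathcal B$ and $\pi$ be the corresponding manifold and map. The resonant system itself is $\dot q=Q(q)$, $\dot\theta=\nu(q)$, for a smooth function $\nu$.

The manifold $\mathcal B\times S^1$ is normally attracting for this system. Indeed, its normal map is the map $N_t$ of $\mathcal B$. Its inverse tangent map has the blocks $T_t^{-1}$, $1$ and
$$-\int_0^tD\nu(q(s))\,T_{t-s}(q(s))^{-1}\,ds .$$
Since $\|N_t\|\le\|N_{t-s}(q(s))\|\,\|N_s\|$, the product of $\|N_t\|$ with each block decays exponentially.

Now take (3) with $c$ and $K_\epsilon$ from Lemma 7, and with $\epsilon^2\kappa$ in place of $\kappa$. Its first equation is a minimal realization of $\xi=W_\epsilon(s)(w+\xi^2)$. Pass to modal coordinates, scale them by $\epsilon$, and scale $w$ by $\epsilon^2$. This gives
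$$
\begin{aligned}
\dot z_k&=jkz_k+\epsilon\big(\mu_kz_k+r_k(w+\xi^2)\big),&\dot w&=\epsilon\kappa\xi,\\
\dot\chi&=A_{\rm s}\chi+\epsilon b_{\rm s}(w+\xi^2),&\xi&=\sum_kz_k+c_{\rm s}^\top\chi,
\end{aligned}\tag{7}
$$
where $(A_{\rm s},b_{\rm s},c_{\rm s}^\top)$ realizes $W_{\rm s}$.

For $\epsilon=0$, the subspace $\chi=0$ is exponentially attracting, and the flow on it is a rotation of period $2\pi$. Over any large ball it persists as a locally invariant graph $\chi=O(\epsilon)$ [15]. On this graph, the terms with $\chi$ in the equations for $z$ and $w$ are $O(\epsilon^2)$.

The first-order normal form transformation, a polynomial map $\mathrm{id}+O(\epsilon)$, removes the monomials of order $\epsilon$ that do not commute with the rotation. The remaining ones are exactly the right side of (6). In the new variables,
$$
\dot q=\epsilon Q(q)+O(\epsilon^2),\qquad \dot\theta=1+\epsilon\nu(q)+O(\epsilon^2). \tag{8}
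$$

Let $\epsilon\to0$ through reciprocals of integers. The time-$2\pi/\epsilon$ map of (8) then converges in $C^1$ to the time-$2\pi$ map of the resonant system. By (F1), it has a normally attracting manifold $\mathcal A_\epsilon$ that converges to $\mathcal B\times S^1$ in $C^1$.

For small $|t|$, the image of $\mathcal A_\epsilon$ under the time-$t$ flow is a compact invariant set of the same map. It lies in the attracted neighborhood, and hence in $\mathcal A_\epsilon$. So $\mathcal A_\epsilon$ is invariant under the flow. It is normally attracting for the full system (7), because the graph attracts at a rate independent of $\epsilon$, whereas the rates within it are $O(\epsilon)$.

By (8), in the coordinates $(y,\theta)=(\pi(q),\theta)$ on $\mathcal A_\epsilon$ we have
$$\dot y=\epsilon\big(f_1(y)+o(1)\big),\qquad \dot\theta=1+o(1),$$
with errors in $C^1$. Fix a sufficiently small $\epsilon$, and apply Lemma 2 and (F1) with $\delta$ small. This gives properties 2 and 3, since $v-v_{\rm u}=O(\delta)$ on the resulting manifold. ∎

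**Corollary 1** [Multistability and chaos]. Fix the bus data as in Theorem 1.

1. For every $N$, there is a passive filter for which the certified equilibrium coexists with at least $N$ exponentially stable periodic orbits.
2. There is a passive filter for which it coexists with an attracting manifold on which every trajectory has a positive Lyapunov exponent.

Both properties persist under small changes of the coefficients of the system.

*Proof.* Use $\tau=\epsilon\theta$ as time on $\mathcal A$. The field $dy/d\tau=\tilde f/\tilde h$ is $C^1$-close to $f$ in $y$, uniformly in $\tau$.

For the first claim take $\mathcal N=S^1$ and $f=-\sin Ny$. Around each of the $N$ sinks there is an interval into which $\tilde f/\tilde h$ points, and on which its $y$-derivative is negative. The return map to $\theta=0$ is a contraction of each such interval.

For the second claim, let $f$ generate the geodesic flow of a closed hyperbolic surface. For large $T$, its time-$T$ map strictly preserves and expands a cone field. For small $\eta$, so does the solution map of the perturbed field over every interval of length $T$.

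Persistence follows from (F1). ∎

**Remark 1** [The extra phase]. The factor $S^1$ cannot be dropped. By Lemma 1 there are only two equilibria, so (2) cannot carry a field that is close to one with three hyperbolic zeros.

## 5 The Smallest Number of States

### 5.1 Two states

**Theorem 2** [Recovery or collapse]. Let the system (1) have $n\le2$ and a certified equilibrium $\bar x$. Then it has at most one periodic orbit, and such an orbit is repelling. For Lebesgue-almost every initial state, the solution converges to $\bar x$ or collapses.

*Proof.* Certification implies $R>0$, so $\dot{\mathcal H}<0$ for large $|x|$ and solutions are bounded in forward time. Along a solution, $v\dot v=-M_{11}P+O(v)$. Hence a solution that does not collapse stays in a compact subset of $\{v>0\}$.

Let $n=2$, put $\xi=v-\bar v$ and $z=x_2-\bar x_2$, and rename $M_{11}P$ as $P$. Then
$$
\dot v=-g\xi+\beta z+P/\bar v-P/v,\qquad \dot z=\alpha\xi-\lambda z .
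$$
The function $\mathcal S$ is diagonal in $(\xi,z)$ and is a strict Lyapunov function for the linearization. Therefore
$$\lambda>0,\qquad a:=g+\lambda>P/\bar v^2,\qquad k:=g\lambda-\alpha\beta>\lambda P/\bar v^2 .$$
Put $v_{\rm u}=\lambda P/(k\bar v)<\bar v$. If $\beta=0$, and likewise if $n=1$, the voltage obeys a scalar equation. It then converges to $\bar v$ from above the lower equilibrium and collapses from below it. If $\beta\ne0$, the system is equivalent to
$$
\ddot v+F'(v)\dot v+q(v)=0,\qquad F=av+\frac Pv,\qquad q=\frac{k(v-\bar v)(v-v_{\rm u})}{v}.
$$
Here $v_{\rm u}$ is a saddle, and $F$ has its minimum at $v_0=\sqrt{P/a}<\bar v$.

*Step 1: closed curves.* At a minimum of $v(t)$ we have $q\le0$. So periodic and homoclinic orbits lie in $v>v_{\rm u}$. Along either kind of orbit,
$$
\int F'(v)\dot v^2\,dt=0 . \tag{9}
$$
Hence the orbit crosses $v=v_0$, and $v_{\rm u}<v_0$. The divergence $-F'(v_{\rm u})$ at the saddle is then positive. A homoclinic loop with positive divergence at its saddle is repelling [20], so it is not part of an $\omega$-limit set.

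*Step 2: two auxiliary functions.* Suppose that a periodic orbit exists. For $h>0$, let $v_-<v_0<v_+$ solve $F(v)=F(v_0)+h$, and put $\psi_\pm(h)=(q/F')(v_\pm)$. We have
$$
\psi_-=\frac ka\cdot\frac{\bar v-v_-}{v_0-v_-}\cdot\frac{v_-}{v_0+v_-}\cdot(v_--v_{\rm u}).
$$
So $\psi_-$ is positive and decreasing in $h$ as long as $v_->v_{\rm u}$. Next, $v_+v_-=v_0^2$ and $\Sigma:=v_++v_-=2v_0+h/a$, which gives
$$
\psi_+-\psi_-=\frac ka\cdot\frac{\Sigma^2-(\bar v+v_{\rm u})\Sigma+2\bar vv_{\rm u}-2v_0^2}{v_+-v_-}.
$$
At $h=0$ the numerator equals $2(v_0-\bar v)(v_0-v_{\rm u})<0$. Thus $\psi_+-\psi_-$ changes sign exactly once, from negative to positive, at some $h_0>0$.

*Step 3: the orbit is repelling.* On each side of $v_0$, the orbit consists of an upper and a lower arc $\dot v=p_\pm(h)$, $0\le h\le h_\pm$, with $p_\pm(h_\pm)=0$. We compare the two upper arcs with each other, and likewise the two lower arcs. In both cases $p_+(0)=p_-(0)\ne0$, and $E_\pm=p_\pm^2/2$ satisfies
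$$
E_\pm'=-p_\pm-\psi_\pm . \tag{10}
$$
The difference $D=E_+-E_-$ solves
$$D'=-\frac{2D}{p_++p_-}-(\psi_+-\psi_-),\qquad D(0)=0 .$$
In the interior of the common domain, it follows that $D>0$ for $h\le h_0$. By (10), $D'<0$ at every zero beyond $h_0$.

If $h_+\ge h_-$, then $D(h_-)\ge0$, and so $D>0$ on $(0,h_-)$. This gives $\int|p_+|\,dh>\int|p_-|\,dh$ for both pairs of arcs, contradicting (9). Hence $\mu:=h_-/h_+>1$. Also $h_0<h_+$, since $D(h_+)<0$.

The rescaled arcs $\hat p_\pm(h)=\mu p_\pm(h/\mu)$ satisfy (10) with $\hat\psi_\pm(h)=\mu\psi_\pm(h/\mu)$. By Step 2, $\hat\psi_->\psi_-$ on $(0,h_-]$, and $\hat\psi_+\ge\hat\psi_-$ on $[\mu h_0,h_-]$. Where two solutions of (10) meet, the one with the larger $\psi$ has the smaller slope. Comparing backwards from $h_-$, where $p_-=0$, we obtain
$$|\hat p_-|>|p_-|\ \text{ on }(0,h_-),\qquad |\hat p_+|>|p_-|\ \text{ on }[\mu h_0,h_-).$$
On $(0,\mu h_0]$ we have $|\hat p_+|>|\hat p_-|$, because $D>0$ on $(0,h_0]$. Therefore
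$$
\int_0^{h_+}\frac{dh}{|p_+|}=\int_0^{h_-}\frac{dh}{|\hat p_+|}<\int_0^{h_-}\frac{dh}{|p_-|}.
$$
Summing over both pairs gives $\oint F'(v)\,dt<0$. The divergence thus has positive integral, and the orbit is hyperbolic and repelling.

*Step 4: conclusion.* Every periodic orbit surrounds $\bar x$ and not the saddle. Two of them would bound an invariant annulus without equilibria. By the Poincaré–Bendixson theorem it would contain a periodic orbit that is not repelling, which is impossible.

By the same theorem and Step 1, a solution that neither collapses nor converges to $\bar x$ lies on the periodic orbit or on the stable manifold of the saddle. These sets have measure zero. ∎

### 5.2 Three states

**Theorem 3** [Stable oscillation]. There is a system (1) with $n=3$ that has both a certified equilibrium and an exponentially stable periodic orbit.

*Proof.* We first find a stable periodic orbit of
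$$
\dot\varphi=1-\varphi^2+\operatorname{Re}z,\qquad \dot z=jz+\epsilon\big(\beta(\varphi-1)-z\big),\qquad (\varphi,z)\in\mathbb R\times\mathbb C, \tag{11}
$$
for some $\epsilon>0$ and some $\beta=\beta_1+j\beta_2$ with $|4+\beta|^2<32$. Write $z=Ae^{j\theta}$ and use $\theta$ as time. Then
$$
\varphi'=1-\varphi^2+A\cos\theta \tag{12}
$$
up to $O(\epsilon)$, and
$$A'=\epsilon\big(-A+(\varphi-1)(\beta_1\cos\theta+\beta_2\sin\theta)\big)+O(\epsilon^2).$$
Let $\langle\cdot\rangle$ denote the mean over a period.

*Step 1: a critical amplitude.* The lowest periodic eigenvalue of $-d^2/d\theta^2+1+A\cos\theta$ equals $1$ at $A=0$. At $A=2$, the function $1-\cos\theta$ makes the quadratic form vanish. It has a zero and so is not a ground state, which means that the lowest eigenvalue is negative.

Hence the eigenvalue vanishes at some $A_0\in(0,2)$. Let $u>0$ be the even ground state with $u(0)=1$. Then $\varphi_0=u'/u$ is an odd periodic solution of (12) with $A=A_0$. We record three inequalities.

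* The vanishing of the quadratic form gives $\langle u^2\cos\theta\rangle<0$.
* Equation (12) gives $\langle\varphi_0^2\rangle=1$ and $\langle\varphi_0'^2\rangle=A_0\langle\varphi_0\sin\theta\rangle$. By Wirtinger's inequality $\langle\varphi_0'^2\rangle\ge1$, so
$$0<b_0:=A_0/\langle\varphi_0\sin\theta\rangle\le A_0^2<4 .$$
* At a critical point of $\varphi_0$ in $(0,\pi)$ we have $\varphi_0''=-A_0\sin\theta<0$. As $\varphi_0(0)=\varphi_0(\pi)=0$, it follows that $\varphi_0>0$ on $(0,\pi)$. Integration by parts then gives
$$\langle u^{-2}\cos\theta\rangle=2\langle u^{-2}\varphi_0\sin\theta\rangle>0 .$$

*Step 2: nearby periodic solutions.* At $\varphi_0$, the derivative of the period map of (12) with respect to $A$ is $2\pi\langle u^2\cos\theta\rangle\ne0$. So the nearby periodic solutions form a smooth curve $(\varphi_\tau,A(\tau))$, parametrized by $\tau=\varphi_\tau(0)$.

The symmetry $\varphi(\theta)\mapsto-\varphi(-\theta)$ shows that $A(\tau)$ and $\langle\varphi_\tau\sin\theta\rangle$ are even in $\tau$. Differentiating (12) once and twice at $\tau=0$ gives
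$$
\partial_\tau\varphi=u^{-2},\qquad \big(u^2\partial_\tau^2\varphi\big)'=A_{\tau\tau}\,u^2\cos\theta-2u^{-2}.
$$
Taking the mean of the second identity yields $A_{\tau\tau}(0)<0$. Thus, for small $\tau>0$, we have $A_\tau<0$ and $\langle\varphi_\tau\rangle>0$.

*Step 3: choice of $\beta$.* Fix $\beta_1>0$ with $(4+\beta_1)^2+b_0^2<32$, and define
$$
\Gamma(\tau)=-A(\tau)+\beta_1\langle\varphi_\tau\cos\theta\rangle+\beta_2\langle\varphi_\tau\sin\theta\rangle .
$$
Given a small $\tau_0>0$, choose $\beta_2$ so that $\Gamma(\tau_0)=0$. As $\tau_0\to0$,
$$\beta_2\to b_0,\qquad \Gamma_\tau(\tau_0)\to\beta_1\langle u^{-2}\cos\theta\rangle>0 .$$
We may therefore fix $\tau_0$ so that $|4+\beta|^2<32$ and $\Gamma_\tau/A_\tau<0$ at $\tau_0$.

Consider the fixed-point equations of the return map to $\theta=0$, with the equation for $A$ divided by $\epsilon$. At $\epsilon=0$, the first defines the curve of Step 2, and the second reduces on it to $\Gamma=0$. The solution $\tau_0$ is nondegenerate, so it persists for small $\epsilon>0$. Its multipliers are
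$$
e^{-4\pi\langle\varphi_{\tau_0}\rangle}+O(\epsilon),\qquad 1+2\pi\epsilon\,\frac{\Gamma_\tau(\tau_0)}{A_\tau(\tau_0)}+O(\epsilon^2),
$$
and both lie in $(0,1)$. Fix such an $\epsilon$.

*Step 4: the load.* For $V>0$, consider
$$
\dot v=V^2-(V+2)(v-V)+\operatorname{Re}z-\frac{V^3}{v},\qquad \dot z=jz+\epsilon\big(\beta(v-V)-z\big).
$$
With $\xi=v-V$, the first equation is
$$\dot\xi=-2\xi-\frac{\xi^2}{1+\xi/V}+\operatorname{Re}z .$$
As $V\to\infty$ the system converges to (11), with $\varphi=1+\xi$. So the stable periodic orbit persists for large $V$.

The system has the form (1) with $P=V^3$, $M=\operatorname{diag}(1,4\epsilon,4\epsilon)$ and $\nabla\mathcal H=(v,\operatorname{Re}z,\operatorname{Im}z)$. At the equilibrium $(v,z)=(V,0)$, the quadratic form of $R+Z(\bar x)$ is
$$
2\xi^2+\tfrac14|z|^2-\xi\operatorname{Re}\big((1+\beta/4)z^*\big).
$$
It is positive definite because $|4+\beta|^2<32$. ∎

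## 6 Application to DC Networks and Synchronous Generators

### 6.1 DC networks

The single-port circuit of [1] has one inductor and one capacitor. Whenever its operating point is certified, Theorem 2 shows that almost every solution outside the ROA collapses.

This conclusion does not extend to larger circuits, even with a single load. By Brune's theorem [21], every rational positive real function is the admittance of a finite network of resistors, inductors, capacitors and ideal transformers. The filters of Theorem 1 can thus be built without controllers, switches or gyrators. The attractors depend on the load characteristic only near $v_{\rm u}$, so they are unaffected by a current limit or cutoff that acts only below $v_{\rm u}-\eta$.

### 6.2 Synchronous generators

The generator model of [1] is (2) with $Y_f=0$, where $v$ is the rotor speed, $C$ the inertia and $1/r$ the total damping. Its ROA is exactly the set of speeds above the lower equilibrium.

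A passive filter now represents a linear torsional attachment that exerts no torque at constant speed. By Lemma 1, no such attachment stabilizes the lower equilibrium or destabilizes the upper one. By Theorem 1 and Corollary 1, a suitable attachment nevertheless traps an open set of solutions in a periodic or chaotic motion, at speeds arbitrarily close to the lower equilibrium.

## 7 Conclusion and future works

We examined which long-term behaviors are compatible with the strict shifted passivity condition, for P$_{\rm w}$H systems with quadratic energy and one CPL. With at most two states, almost every solution recovers or collapses. Three states allow a stable oscillation. With enough states, every smooth flow on a closed manifold is approximated on an attracting manifold, up to a time scale and one extra phase.

The construction uses finely tuned filters of high order, and it does not show that such attractors are common in practice. Open problems include the smallest order that allows chaos, the size of the basins when quality factors are bounded, and conditions on the network that restore the alternative between recovery and collapse in higher dimensions.

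## References

[1] P. Monshizadeh, J. E. Machado, R. Ortega, A. van der Schaft. Power-controlled Hamiltonian systems: Application to electrical systems with constant power loads. arXiv:1802.02483, 2018.

[2] A. Emadi, A. Khaligh, C. H. Rivetta, G. A. Williamson. Constant power loads and negative impedance instability in automotive systems. *IEEE Trans. Veh. Technol.* 55, 2006.

[3] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer, A. Pyrkin. On the existence and long-term stability of voltage equilibria in power systems with constant power loads. arXiv:1809.08127, 2018.

[4] K. Konishi, Y. Sugitani, N. Hara. Analysis of a dc bus system with a nonlinear constant power load and its delayed feedback control. *Phys. Rev. E* 89, 2014.

[5] V. Venkatasubramanian. From singularity induced bifurcations to subsynchronous oscillations in power systems with large data center loads. arXiv:2612.22909, 2026.

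[6] P. Poláčik. High-dimensional ω-limit sets and chaos in scalar parabolic equations. *J. Differential Equations* 119, 1995.

[7] S. A. Vakulenko. Dissipative systems generating any structurally stable chaos. *Adv. Differential Equations* 5, 2000.

[8] T. Tao. On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.* 14, 2017.

[9] R. Herrero, F. Pi, J. Rius, G. Orriols. About the oscillatory possibilities of the dynamical systems. arXiv:0911.2157, 2009.

[10] J. D. Hart, L. Larger, T. E. Murphy, R. Roy. Delayed dynamical systems: Networks, chimeras and reservoir computing. arXiv:1808.04596, 2018.

[11] F. C. Hoppensteadt, E. M. Izhikevich. Oscillatory neurocomputers with dynamic connectivity. *Phys. Rev. Lett.* 82, 1999.

[12] M. Cortinovis, F. Lingua, D. B. Haviland. Solving the inverse parametric problem. arXiv:2512.15453, 2025.

[13] W. A. Coppel. Some quadratic systems with at most one limit cycle. *Dynamics Reported* 2, 1989.

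[14] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.* 28, 1996.

[15] N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.* 21, 1971.

[16] M. W. Hirsch, C. C. Pugh, M. Shub. *Invariant Manifolds.* Springer, 1977.

[17] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31, 1979.

[18] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.

[19] D. C. Youla, J. J. Bongiorno, C. N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica* 10, 1974.

[20] A. A. Andronov, E. A. Leontovich, I. I. Gordon, A. G. Maier. *Theory of Bifurcations of Dynamic Systems on a Plane.* Wiley, 1973.

[21] O. Brune. Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. *J. Math. and Phys.* 10, 1931.
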